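\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\Dc}{\Delta_{\mathrm{c}}}

\begin{document}

\title{The Price of an Unknown Distortion Budget in the $M$-ary Sequential Adversarial Hypothesis Testing Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan, Li and Tan found an asymptotic Nash equilibrium of the $M$-ary sequential adversarial hypothesis testing game. Their test does not depend on the weights in the payoff, but it does depend on the adversary's distortion budget. We determine how far this dependence can be removed. For fully supported sources on $K$ symbols and a class of convex distortion measures, we characterize the exponents that one sequence of tests can achieve over a set of budgets. This gives an exact formula for the fraction of the equilibrium payoff that can be guaranteed for all budgets and all weights at once. For total variation distortion, fixed $M$, and sources within a factor of two of uniform, the worst-case fraction is $\Theta(K^{-N/(N+1)})$, where $N=M(M-1)/2$. This loss occurs even when the budget is known to any prescribed relative accuracy. For Kullback--Leibler distortion and the same class of sources, the fraction is at least an absolute constant. For both distortions, we also find its exact limit near the breakdown point when a single pair of hypotheses breaks down first. For $M\ge3$ this limit is never more than $1/4$.
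\end{abstract}

\section{Introduction}

In the sequential adversarial hypothesis testing game of Pan, Li and Tan~\cite{PLT}, samples from one of $M$ known sources pass through a channel chosen by an adversary. The adversary knows the true hypothesis, and may move the distribution of the samples by at most $\Delta$. The decision maker receives a weighted sum of the exponents $\log(1/\alpha)/\bbE_i[T]$, where $\alpha$ bounds the error probabilities and $T$ is the stopping time. A sequential version of Hoeffding's test attains an asymptotic Nash equilibrium. This test needs neither the channel nor the weights, but it needs $\Delta$.

An adversary has no reason to disclose its budget, so one would like a single test that is optimal for every $\Delta$. This is a reasonable hope in the sequential setting, because a test can run longer when the samples look heavily perturbed. For two symmetric Bernoulli sources, Wald's test does exactly that (Section~\ref{sec:examples}). We show that no such test exists in general, and we determine the loss.

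\subsection{Related Works}

For a known budget, the value of the game is given in~\cite{PLT}. Modak, Bakshi, Dey and Prabhakaran~\cite{MBDP} treat two known convex sets of distributions and an adversary who reacts to past samples, building on Brand\~ao, Harrow, Lee and Peres~\cite{BHLP}. Saha and Ramdas~\cite{SR} design robust sequential tests that adapt to the actual distribution of the samples.

The closest work on an uncertain budget is by Vallinayagam, Pensia and Jog~\cite{VPJ}. They study binary tests with a fixed sample size and a constant error probability, in several models that include Huber's total variation model~\cite{Huber}. They show that a small relative increase of the contamination level can raise the sample complexity polynomially. Thus overestimating the level is costly, and they show that underestimating it can make the clipped likelihood ratio test fail. Our construction uses this kind of jump, once for each pair of hypotheses. A large ratio between the values at two budgets does not by itself imply any loss in our setting, however, since the stopping time and the error probability may both vary with the true budget. Our converse covers all sequential tests and is matched by an explicit test.

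Li, Mo and Hao~\cite{LMH} use a similar payoff in a binary game with Byzantine sensors. They evaluate a test designed for an upper bound on the number of compromised sensors, and ask for one that is optimal both with and without an attack. The cost of an unknown contamination level for confidence sets is studied in~\cite{DGKL}.

Comparing a universal test with a fraction of the optimal exponent is the competitive minimax approach of Feder and Merhav~\cite{FM}. Sequential thresholds that depend on an unknown parameter were developed by Mei~\cite{Mei}, whose optimizer pairs obey inequalities of the same form as~\eqref{eq:potential} below. We insert such thresholds into the test of~\cite{PLT}. To select them, we use the classical construction of a potential from cyclical monotonicity~\cite{Rockafellar,Rochet}.

\subsection{Main Contributions}

All sources are fully supported on an alphabet of size $K$. Let $\rho$ be the largest fraction of the equilibrium payoff that one sequence of tests guarantees for all weights and all budgets in a given set.
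\begin{itemize}
\item For the convex distortions of Section~\ref{sec:pre}, we characterize the achievable exponents by one inequality for each cycle of budgets. This gives an exact formula for $\rho$ (Theorem~\ref{thm:region}). The result of~\cite{PLT} corresponds to cycles of length one.
\item For total variation (TV) distortion and sources within a factor of two of uniform, the worst case of $\rho$ is $\Theta(K^{-N/(N+1)})$ for fixed $M$, where $N=M(M-1)/2$ (Theorem~\ref{thm:tv}). The loss is thus of order $K^{1/2}$, $K^{3/4}$ and $K^{6/7}$ for two, three and four hypotheses. For Kullback--Leibler (KL) distortion and the same class of sources, the loss is at most an absolute constant (Proposition~\ref{prop:kl}).
\item For TV and KL distortion, we find the limit of $\rho$ near the breakdown point, provided that a single pair of hypotheses breaks down first (Theorem~\ref{thm:break}). Every such instance with $M\ge3$ loses a factor of at least four.
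\end{itemize}

\subsection{Paper Outline}

Section~\ref{sec:pre} recalls the game, and Section~\ref{sec:form} defines the problem with an unknown budget. Section~\ref{sec:main} contains the exact formula and the worst-case bounds. Section~\ref{sec:break} treats budgets near the breakdown point. Examples and open questions follow in Sections~\ref{sec:examples} and~\ref{sec:con}. Two technical lemmas are proved in the Appendix.

\section{Preliminaries}
\label{sec:pre}

\subsection{The Game with a Known Budget}

Let $P_1,\ldots,P_M$ be distinct, fully supported distributions on $\calX$, where $|\calX|=K$ and $M\ge2$. Under $H_i$, the adversary passes i.i.d.\ samples from $P_i$ through a memoryless channel $\bA_i$ with $d(P_i,P_i\bA_i)\le\Delta$. Every distribution is the output of some channel. The observations $Y_1,Y_2,\ldots$ are therefore i.i.d.\ with a distribution that the adversary picks from
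\[
\calB_i(\Delta):=\{Q: d(P_i,Q)\le\Delta\}.
\]
We assume that $Q\mapsto d(P_i,Q)\in[0,\infty]$ is convex, lower semicontinuous, finite when $Q$ has full support, and zero exactly at $P_i$. Then $\calB_i(\Delta)$ is compact and convex. The two distortions used in~\cite{PLT} qualify: the \emph{TV distortion} $\|P_i-Q\|_1$ and the \emph{KL distortion} $D(P_i\|Q)$.

The \emph{breakdown point} is the smallest budget at which two of these sets meet:
\[
\Dc:=\min_{i\ne j}\Delta_{ij},\qquad \Delta_{ij}:=\min_Q\max\{d(P_i,Q),d(P_j,Q)\}>0 .
\]
For $a,b\ge0$, define
\[
F_{ij}(a,b):=\min_{Q\in\calB_i(a),\,R\in\calB_j(b)}D(Q\|R),\qquad F_i(a,b):=\min_{j\ne i}F_{ij}(a,b).
\]
Each $F_{ij}$ is finite, jointly convex, and nonincreasing in each argument. Moreover,
\begin{equation}\label{eq:positive}
F_i(a,\Dc)>0\qquad\text{for }a<\Dc .
\end{equation}
Indeed, if $Q\in\calB_i(a)\cap\calB_j(\Dc)$, then for small $s>0$ both distortions of $(1-s)Q+sP_j$ would be less than $\Dc$.

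For a known budget $\Delta<\Dc$ and positive weights $\blambda$, the decision maker must keep all error probabilities at most $\alpha$ under every attack. Its payoff is $\sum_i\lambda_i\log(1/\alpha)/\bbE_i[T]$. By~\cite[Theorem~1]{PLT}, the equilibrium payoff as $\alpha\to0^+$ is
\[
V_{\blambda}(\Delta):=\sum_{i=1}^M\lambda_iF_i(\Delta,\Delta).
\]
That theorem assumes that all perturbed distributions have full support. Our proofs do not need this assumption, and our converse uses only attacks that satisfy it.

\subsection{Standard Inequalities}

Logarithms are natural, and sums without an index run over $\calX$. We use Pinsker's inequality and the bounds
\begin{equation}\label{eq:standard}
\|\sqrt Q-\sqrt R\|_2^2\le D(Q\|R)\le\sum\frac{(Q-R)^2}{R}.
\end{equation}
A test $\Phi=(T,\delta)$ consists of a stopping time and a decision, and may be randomized. If $Q$ and $R$ have full support and $\bbE_Q[T]<\infty$, then Wald's identity and the data processing inequality give the classical bound (see, e.g.,~\cite{TNB})
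\begin{equation}\label{eq:wald}
\bbE_Q[T]\,D(Q\|R)\ge \bbP_Q(\delta=i)\log\frac{1}{\bbP_R(\delta=i)}-\log2 .
\end{equation}

\section{Problem Formulation}
\label{sec:form}

The decision maker now knows only that the budget lies in a nonempty set $\calD\subseteq[0,\Dc)$. For a test $\Phi$ and $\Delta\in\calD$, let
\[
\alpha_\Delta(\Phi):=\max_{i\in[M]}\sup_{Q\in\calB_i(\Delta)}\bbP_Q(\delta\ne i),\qquad
t_{i,\Delta}(\Phi):=\sup_{Q\in\calB_i(\Delta)}\bbE_Q[T].
\]
We consider tests for which every $t_{i,\Delta}(\Phi)$ is finite. In the game with budget $\Delta$, the smallest level at which $\Phi$ is admissible is $\alpha_\Delta(\Phi)$. At that level it guarantees the payoff
\[
u_{\blambda,\Delta}(\Phi):=\sum_{i=1}^M\lambda_i\frac{\log(1/\alpha_\Delta(\Phi))}{t_{i,\Delta}(\Phi)} .
\]

\begin{definition}\label{def:ach}
Positive exponents $(e_i(\Delta))_{i\in[M],\Delta\in\calD}$ are \emph{achievable} if there is one sequence of tests $(\Phi_L)_{L\ge1}$ such that, for each $i\in[M]$ and $\Delta\in\calD$,
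\[
\alpha_\Delta(\Phi_L)\to0\qquad\text{and}\qquad
\liminf_{L\to\infty}\frac{\log(1/\alpha_\Delta(\Phi_L))}{t_{i,\Delta}(\Phi_L)}\ge e_i(\Delta).
\]
The \emph{competitive ratio} $\rho(\calD)$ is the supremum of all $r>0$ for which the exponents $rF_i(\Delta,\Delta)$ are achievable (and is zero if there is no such $r$).
\end{definition}

\begin{remark}
By~\eqref{eq:wald}, no exponent can asymptotically exceed $F_i(\Delta,\Delta)$. Hence $\rho(\calD)$ is the largest fraction of $V_{\blambda}(\Delta)$ that can be guaranteed for all $\Delta\in\calD$ and all $\blambda$ at once. For the same reason, if $\rho(\calD)<1$, then even for a fixed $\blambda$ no sequence of tests attains $V_{\blambda}(\Delta)$ throughout $\calD$. The theorem of~\cite{PLT} says that $\rho(\{\Delta\})=1$.
\end{remark}

\begin{remark}
The error probabilities may vanish at different speeds for different budgets, and no uniformity in $\Delta$ is required. Our converses therefore also apply if the decision maker must announce one error level that is valid on all of $\calD$.
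\end{remark}

We also consider an \emph{adaptive} adversary. Under $H_i$, it may produce any process for which the conditional distribution of each $Y_n$, given the earlier observations, lies in $\calB_i(\Delta)$. The suprema in $\alpha_\Delta$ and $t_{i,\Delta}$ then run over these processes.

\section{Main Results}
\label{sec:main}

\subsection{An Exact Formula}

We begin with the test. Let $\hat Q_n$ be the type of $Y_1,\ldots,Y_n$, and write $D(Q\|\calB):=\min_{R\in\calB}D(Q\|R)$. Given a function $\theta:\calD\to(0,\infty)$, set
\[
Z_i^{(n)}(b):=\min_{j\ne i}D(\hat Q_n\|\calB_j(b)),\qquad
\gamma_n(b):=\frac{L\theta(b)+(K+2)\log(n+1)}{n}.
\]
The test $\Phi_L^\theta$ stops at
\[
T:=\inf\big\{n\ge1:\ \exists\, i\in[M]\text{ such that }Z_i^{(n)}(b)\ge\gamma_n(b)\text{ for all }b\in\calD\big\}
\]
and declares the smallest such $i$. Finally, define
\[
G(a,b):=\min_{i\in[M]}\frac{F_i(a,b)}{F_i(a,a)} .
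\]
A \emph{cycle} is a list $a_1,\ldots,a_m\in\calD$ with $m\ge1$ and the convention $a_{m+1}=a_1$.

\begin{theorem}\label{thm:region}
Under the assumptions of Section~\ref{sec:pre}, positive exponents $(e_i(\Delta))$ are achievable if and only if
\begin{equation}\label{eq:cycle}
\prod_{k=1}^m e_{i_k}(a_k)\le\prod_{k=1}^mF_{i_k}(a_k,a_{k+1})
\end{equation}
for every cycle and all $i_1,\ldots,i_m\in[M]$. In that case the tests $\Phi_L^\theta$ achieve them for a suitable $\theta$, even against an adaptive adversary. In particular,
\begin{equation}\label{eq:rho}
\rho(\calD)=\inf_{\mathrm{cycles}}\Big(\prod_{k=1}^mG(a_k,a_{k+1})\Big)^{1/m}.
\end{equation}
\end{theorem}

The cycles arise as follows. The time that a test spends at budget $a_1$ limits its reliability at budget $a_2$. To earn a given exponent at $a_2$ with that reliability, it must stop early there, which limits its reliability at $a_3$. These restrictions have to be consistent on returning to $a_1$.

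The proof uses a type bound for convex sets. The supermartingale argument behind it is that of~\cite{BHLP}.

\begin{lemma}\label{lem:types}
Let $\calB$ be a compact convex set that contains a fully supported distribution. If the conditional distribution of each $Y_k$ given the past lies in $\calB$, then for every $\eta>0$,
\[
\bbP\big(D(\hat Q_n\|\calB)\ge\eta\big)\le(n+1)^Ke^{-n\eta}.
\]
\end{lemma}
\begin{proof}
Fix a type $Q$, and let $R^*\in\calB$ attain $D(Q\|\calB)<\infty$. Put $\ell=Q/R^*$ on the support of $Q$ and $\ell=0$ elsewhere. For $R\in\calB$, the derivative of $D(Q\|R^*+s(R-R^*))$ at $s=0$ is nonnegative, so $\sum R\ell\le1$. Hence $\bbE[\prod_{k\le n}\ell(Y_k)]\le1$. On the event $\hat Q_n=Q$, this product equals $e^{nD(Q\|\calB)}$. The event thus has probability at most $e^{-nD(Q\|\calB)}$, and there are at most $(n+1)^K$ types.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
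In Parts 1 and 2, we assume~\eqref{eq:cycle} and allow the adversary to be adaptive.

\emph{Part 1: The thresholds and the error probabilities.} Put $W(a,b):=\min_iF_i(a,b)/e_i(a)\in(0,\infty)$. By~\eqref{eq:cycle}, the product of $W$ around any cycle is at least one. Fix $a_0\in\calD$ and define
\[
\theta(b):=\inf\Big\{\prod_{k=0}^{m-1}W(a_k,a_{k+1}):\ m\ge1,\ a_1,\ldots,a_m\in\calD,\ a_m=b\Big\}.
\]
Closing a chain into a cycle shows that $\theta(b)\ge1/W(b,a_0)>0$. Extending a chain by one step shows that $\theta(b)\le\theta(a)W(a,b)$. That is,
\begin{equation}\label{eq:potential}
e_i(a)\,\theta(b)\le\theta(a)\,F_i(a,b)\qquad\text{for all }i\in[M],\ a,b\in\calD .
\end{equation}
Under $H_j$ with budget $b$, a wrong decision requires $D(\hat Q_n\|\calB_j(b))\ge\gamma_n(b)$ for some $n$. Part~2 shows that $T$ is almost surely finite. By Lemma~\ref{lem:types},
\begin{equation}\label{eq:error}
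\alpha_b(\Phi_L^\theta)\le e^{-L\theta(b)}\sum_{n\ge1}(n+1)^{-2}\le e^{-L\theta(b)} .
\end{equation}

\emph{Part 2: The stopping time.} Fix $i$, $a\in\calD$ and $\epsilon\in(0,1/2)$. Let $f:=F_i(a,\Dc)$. By~\eqref{eq:positive}, we have $0<f\le F_i(a,b)$ for all $b\in\calD$. We claim that there is an $\eta>0$, independent of $n$ and $L$, such that
\begin{equation}\label{eq:claim}
D(\hat Q_n\|\calB_i(a))<\eta\quad\Longrightarrow\quad Z_i^{(n)}(b)\ge(1-\epsilon)F_i(a,b)\ \text{ for all }b\in\calD .
\end{equation}
Choose $s\in(0,1)$ with $-\log(1-s)\le\epsilon f/2$. For $j\ne i$ and $R\in\calB_j(b)$, the distribution $R':=(1-s)R+sP_j$ lies in $\calB_j(b)$, and
\[
D(\hat Q_n\|R)\ge D(\hat Q_n\|R')-\epsilon f/2 .
\]
By Pinsker's inequality, $\|\hat Q_n-Q\|_1\le\sqrt{2\eta}$ for some $Q\in\calB_i(a)$. The divergence is uniformly continuous on the pairs whose second argument has all entries at least $s\min_{j,x}P_j(x)$. Thus, for small $\eta$ and uniformly in $j$, $b$ and $R$,
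\[
D(\hat Q_n\|R')\ge D(Q\|R')-\epsilon f/2\ge F_i(a,b)-\epsilon f/2 .
\]
This proves~\eqref{eq:claim}.

Let $n_L:=L\theta(a)/((1-2\epsilon)e_i(a))$. For $n\ge n_L$, inequality~\eqref{eq:potential} gives $n(1-2\epsilon)F_i(a,b)\ge L\theta(b)$. If $L$ is large, then also $n\epsilon f\ge(K+2)\log(n+1)$ for all such $n$. Adding the two inequalities gives $(1-\epsilon)F_i(a,b)\ge\gamma_n(b)$ for every $b\in\calD$. By~\eqref{eq:claim} and Lemma~\ref{lem:types}, every attack of budget $a$ under $H_i$ then satisfies
\[
\bbP(T>n)\le(n+1)^Ke^{-n\eta}\qquad\text{for }n\ge n_L .
\]
Therefore $t_{i,a}(\Phi_L^\theta)\le n_L+O(1)$. (For any fixed $L$, the tail bound holds for large $n$, so $t_{i,a}(\Phi_L^\theta)$ is always finite.) With~\eqref{eq:error}, this gives an exponent of at least $(1-2\epsilon)e_i(a)$. The test does not depend on $\epsilon$, so it achieves $e_i(a)$.

\emph{Part 3: The converse.} Let $(\Phi_L)$ be any sequence with $\alpha_\Delta(\Phi_L)\to0$ for each $\Delta\in\calD$. Apply~\eqref{eq:wald} to fully supported $Q\in\calB_i(a)$ and $R\in\calB_j(b)$ with $j\ne i$. The infimum of $D(Q\|R)$ over these choices is $F_i(a,b)$, as one sees by mixing an optimal pair with $(P_i,P_j)$. Hence
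\[
t_{i,a}(\Phi_L)\,F_i(a,b)\ge(1-\alpha_a(\Phi_L))\log\frac1{\alpha_b(\Phi_L)}-\log2=(1-o(1))\log\frac1{\alpha_b(\Phi_L)} .
\]
Multiplying these inequalities around a cycle yields
\begin{equation}\label{eq:converse}
\limsup_{L\to\infty}\prod_{k=1}^m\frac{\log(1/\alpha_{a_k}(\Phi_L))}{t_{i_k,a_k}(\Phi_L)}\le\prod_{k=1}^mF_{i_k}(a_k,a_{k+1}),
\end{equation}
which implies~\eqref{eq:cycle}. Substituting $e_i(a)=rF_i(a,a)$ in~\eqref{eq:cycle} gives~\eqref{eq:rho}.
\end{proof}

\subsection{The Worst Case under TV Distortion}

Call the sources \emph{balanced} if $\frac1{2K}\le P_i(x)\le\frac2K$ for all $i$ and $x$. This rules out very rare symbols and large likelihood ratios. Let $N:=M(M-1)/2$ be the number of pairs of hypotheses.

\begin{theorem}\label{thm:tv}
Let $d$ be the TV distortion.
\begin{enumerate}
\item[(a)] For all balanced sources and every nonempty $\calD\subseteq[0,\Dc)$,
\[
\rho(\calD)\ge\tfrac1{64}\,K^{-N/(N+1)} .
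\]
\item[(b)] For every $M\ge2$, $K\ge2M(M+1)+2$ and $\eta\in(0,1)$, there are balanced sources, a number $\tau\in(0,\Dc)$, and a set $\calD\subseteq[(1-\eta)\tau,\tau]$ of $N+1$ budgets such that
\[
\rho(\calD)\le512\,M^6\,K^{-N/(N+1)} .
\]
In this example every distribution in $\bigcup_i\calB_i(\tau)$ has full support.
\end{enumerate}
\end{theorem}

The difference of two sources can have a concentrated part and a diffuse part. For equal $\ell_1$ mass, the concentrated part carries about $K$ times as much information. When the budget becomes large enough to erase it, the information falls by a factor of order $K$. Each pair of hypotheses can supply one such fall, and a cycle needs one further step to return to its start. This explains the exponent $N/(N+1)$. The task in (b) is to make all $N$ falls count, although each $F_i$ sees only the nearest competitor of $H_i$.

Fix $i\ne j$, and let $v:=P_i-P_j$ and $c_{ij}:=\|v\|_1$, so that $\Delta_{ij}=c_{ij}/2$. For $0<r\le c_{ij}$, let $\calU_{ij}(r)$ be the set of vectors $u$ such that $\sum u=0$, $\|u\|_1=r$, and each $u(x)$ lies between $0$ and $v(x)$. This set contains $rv/c_{ij}$. Define
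\[
h_{ij}(r):=\min_{u\in\calU_{ij}(r)}\|u\|_2^2,\qquad g_{ij}(r):=h_{ij}(r)/r^2 .
\]
Both functions are symmetric in $i$ and $j$, and $1/K\le g_{ij}\le1$. Scaling $u$ down shows that $g_{ij}$ is nondecreasing.

\begin{lemma}\label{lem:tv}
For TV distortion, balanced sources, and $a,b\ge0$ with $r:=c_{ij}-a-b>0$,
\[
\tfrac{K}{8}\,h_{ij}(r)\le F_{ij}(a,b)\le2K\,h_{ij}(r).
\]
\end{lemma}

The proof of Lemma~\ref{lem:tv} is in Appendix~\ref{app:tv}.

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
\emph{Part 1: Proof of (a).} Put $\Gamma(a):=\prod_{i<j}g_{ij}(c_{ij}-2a)\in[K^{-N},1]$. Each factor is nonincreasing in $a$. Let $a<b$ be in $\calD$, fix $i$, and let $j$ attain the minimum in $F_i(a,b)$. Since $b<c_{ij}/2$, we have $c_{ij}-a-b\ge(c_{ij}-2a)/2$. By Lemma~\ref{lem:tv},
\[
\frac{F_i(a,b)}{F_i(a,a)}\ge\frac{F_{ij}(a,b)}{F_{ij}(a,a)}\ge\frac{h_{ij}(c_{ij}-a-b)}{16\,h_{ij}(c_{ij}-2a)}\ge\frac{g_{ij}(c_{ij}-2b)}{64\,g_{ij}(c_{ij}-2a)} .
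\]
It follows that
\begin{equation}\label{eq:up}
G(a,b)\ge\frac1{64}\max\Big\{\frac1K,\frac{\Gamma(b)}{\Gamma(a)}\Big\}\qquad\text{for }a<b .
\end{equation}
For $b\le a$, monotonicity gives $G(a,b)\ge1$.

Every cycle has a nonincreasing step. Cut the cycle after each such step. Each resulting block consists of $p\ge0$ increasing steps and one nonincreasing step. The ratios of $\Gamma$ telescope along the increasing steps. By~\eqref{eq:up}, the product of $G$ over the block is therefore at least
\[
64^{-p}K^{-\min\{p,N\}}\ge\Big(\tfrac1{64}K^{-N/(N+1)}\Big)^{p+1}.
\]
Multiplying over the blocks and applying~\eqref{eq:rho} proves (a).

\emph{Part 2: The construction for (b).} Let
\[
\tau:=\frac1{2K},\qquad \varepsilon_m:=\frac{\eta\tau}{M}\,K^{-(M-m)/2}\quad(m\in[M]).
\]
List the pairs of hypotheses as $\{i_k,m_k\}$, $k\in[N]$, with $i_k<m_k$ and $m_1\ge m_2\ge\cdots\ge m_N$. Define $\calD=\{a_1,\ldots,a_{N+1}\}$ by
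\[
a_{N+1}:=\tau,\qquad a_k:=a_{k+1}-\frac{\varepsilon_{m_k}}{8N}\quad(k\in[N]).
\]
Then $0<\tau-a_k\le\varepsilon_{m_k}/8$ for $k\in[N]$, so $\calD\subseteq[(1-\eta)\tau,\tau]$. Set
\[
\sigma_k:=a_k+a_{k+1},\qquad\omega_k:=\tau-\sigma_k/2\in(0,\varepsilon_{m_k}/8].
\]

Let $S:=2(M+N)=M(M+1)$, and let $K'$ be the largest even integer not exceeding $K-S$. Then $K'\ge K/2$. Choose vectors $y_1,\ldots,y_M$, $y'_1,\ldots,y'_N$ and $z$ on $\calX$ with disjoint supports, each with sum zero and $\ell_1$ norm one. Each $y_i$ and $y'_k$ has two nonzero entries $\pm1/2$, and $z$ has $K'$ nonzero entries $\pm1/K'$. With $I_i:=\{k:i\in\{i_k,m_k\}\}$, define
\[
s_i:=\Big(\tau-\sum_{k\in I_i}\omega_k\Big)y_i+\sum_{k\in I_i}\omega_ky'_k,\qquad
P_i:=\frac1K\mathbf 1+s_i+\varepsilon_iz .
\]
Since $\sum_{k\in I_i}\omega_k\le M\varepsilon_M/8<\tau$, we have $\|s_i\|_1=\tau$. All entries of $P_i$ lie in $[\frac3{4K},\frac5{4K}]$, so the sources are balanced. An attack of budget $\tau$ changes an entry by at most $\frac1{4K}$, so it preserves full support.

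Consider the $l$-th pair. The vectors $s_{i_l}$ and $s_{m_l}$ share only the term $\omega_ly'_l$. Hence the difference of the two sources has $\ell_1$ mass $2\tau-2\omega_l=\sigma_l$ on at most $S$ symbols. The rest of the difference is $\pm\mu_lz$, where $\mu_l:=\varepsilon_{m_l}-\varepsilon_{i_l}\in[\varepsilon_{m_l}/2,\varepsilon_{m_l}]$. Thus
\begin{equation}\label{eq:dist}
c_{i_lm_l}=\sigma_l+\mu_l\ge2\tau+\varepsilon_{m_l}/4 ,
\end{equation}
and in particular $\tau<\Dc$.

\emph{Part 3: The cycle through all $N+1$ budgets.} Let $\{i,j\}=\{i_l,m_l\}$, let $a,b\in\calD$, and put $r=\sigma_l+\mu_l-a-b$. Lemma~\ref{lem:tv} gives
\begin{alignat}{2}
F_{ij}(a,b)&\le4\varepsilon_{m_l}^2&\qquad&\text{if }a+b\ge\sigma_l,\label{eq:E1}\\
F_{ij}(a,b)&\ge\varepsilon_{m_l}^2/128&&\text{in all cases},\label{eq:E2}\\
F_{ij}(a,b)&\ge K(\sigma_l-a-b)^2/(8S)&&\text{if }a+b<\sigma_l.\label{eq:E3}
\end{alignat}
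For~\eqref{eq:E1}, note that $r\le\mu_l$, so one of $\pm rz$ lies in $\calU_{ij}(r)$ and $h_{ij}(r)\le2\varepsilon_{m_l}^2/K$. For~\eqref{eq:E2}, use $h_{ij}(r)\ge r^2/K$ and~\eqref{eq:dist}. For~\eqref{eq:E3}, every $u\in\calU_{ij}(r)$ has mass at most $\mu_l$ on the support of $z$. It therefore has mass at least $\sigma_l-a-b$ on at most $S$ symbols.

Fix $k\in[N]$, and write $i=i_k$ and $m=m_k$. By~\eqref{eq:E1}, $F_i(a_k,a_{k+1})\le4\varepsilon_m^2$. To bound $F_i(a_k,a_k)$ from below, take $j\ne i$ and let $l$ be the index of the pair $\{i,j\}$.
\begin{itemize}
\item If $l\ge k$, then $\sigma_l-2a_k\ge a_{k+1}-a_k=\varepsilon_m/(8N)$. So~\eqref{eq:E3} gives $F_{ij}(a_k,a_k)\ge K\varepsilon_m^2/(512N^2S)$.
\item If $l<k$, then $m_l\ge m>i$, so $j=m_l$. Since $l\ne k$, we must have $m_l>m$. Hence $\varepsilon_{m_l}^2\ge K\varepsilon_m^2$, and~\eqref{eq:E2} gives $F_{ij}(a_k,a_k)\ge K\varepsilon_m^2/128$.
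\end{itemize}
As $N^2S\le M^6/4$, we conclude that
\[
G(a_k,a_{k+1})\le2048N^2S/K\le512M^6/K\qquad(k\in[N]).
\]

For the return step we use $H_M$. The first pair contains $M$, and $a_{N+1}+a_1\ge\sigma_1$. So~\eqref{eq:E1} gives $F_M(a_{N+1},a_1)\le4\varepsilon_M^2$. Every pair containing $M$ has $m_l=M$, so~\eqref{eq:E2} gives $F_M(a_{N+1},a_{N+1})\ge\varepsilon_M^2/128$. Thus $G(a_{N+1},a_1)\le512$. By~\eqref{eq:rho},
\[
\rho(\calD)^{N+1}\le512\,(512M^6/K)^N,
\]
which proves (b).
\end{proof}

\begin{remark}\label{rmk:weights}
For $M=2$, knowing the weights does not change the order of the loss. The estimates~\eqref{eq:E1}--\eqref{eq:E3} hold for both orders of the pair. Apply~\eqref{eq:converse} to the cycle $a_1,a_2$ with each of the four choices of hypotheses, and take the weighted sum. For every $\blambda$ and every sequence of tests with vanishing errors, this gives
\[
\limsup_{L\to\infty}\frac{u_{\blambda,a_1}(\Phi_L)}{V_{\blambda}(a_1)}\cdot\frac{u_{\blambda,a_2}(\Phi_L)}{V_{\blambda}(a_2)}=O(1/K),
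\]
with an absolute constant. In particular, if the tests attain the equilibrium payoff at one budget, they earn a fraction $O(1/K)$ of it at the other.
\end{remark}

\subsection{Comparison with KL Distortion}
\label{sec:kl}

Let $d$ be the KL distortion, and fix $i\ne j$. By continuity, there is a $w\in(0,1)$ such that $Q^*:=wP_i+(1-w)P_j$ satisfies $D(P_i\|Q^*)=D(P_j\|Q^*)=:C$. These are the conditions for $(w,1-w)$ to achieve the capacity $C$ of the channel with rows $P_i$ and $P_j$. The identity
\[
wD(P_i\|Q)+(1-w)D(P_j\|Q)=C+D(Q^*\|Q)
\]
shows that $\Delta_{ij}=C$, and that $Q^*$ is the only common point of $\calB_i(C)$ and $\calB_j(C)$. In particular, $w$ is unique.

Put $\varphi:=(P_i-P_j)/Q^*$ and $J:=\sum Q^*\varphi^2$. Then $P_i=Q^*(1+(1-w)\varphi)$ and $P_j=Q^*(1-w\varphi)$. If $Q\in\calB_i(C-\xi)$, the inequality $\log s\le s-1$ gives
\[
\xi\le\sum P_i\log\frac{Q}{Q^*}\le(1-w)\sum Q\varphi .
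\]
Similarly, $\xi'\le-w\sum R\varphi$ for $R\in\calB_j(C-\xi')$. For such $Q$ and $R$ we therefore have
\begin{equation}\label{eq:gap}
\sum(Q-R)\varphi\ge\frac{\xi}{1-w}+\frac{\xi'}{w}.
\end{equation}

\begin{proposition}\label{prop:kl}
For KL distortion and balanced sources, $\rho([0,\Dc))\ge2^{-19}$ for all $K$ and $M$.
\end{proposition}
\begin{proof}
Since $\Dc\le\Delta_{ij}=C$, it suffices by~\eqref{eq:rho} to show that $F_{ij}(a,C)\ge2^{-19}F_{ij}(a,a)$ for each pair and each $a=C-\xi\in[0,C)$. The ratio of two balanced sources is at most $4$. Hence
\[
|\varphi|\le3,\qquad\min\{P_i,P_j\}\ge Q^*/4,\qquad(\sqrt{P_i}+\sqrt{P_j})^2\le9Q^* .
\]
By~\eqref{eq:standard}, we have $C\le\min\{w,1-w\}^2J\le J/4$ and $4C\ge\|\sqrt{P_i}-\sqrt{P_j}\|_2^2\ge J/9$.

Let $Q\in\calB_i(a)$ and $R\in\calB_j(C)$. The triangle inequality gives $\|\sqrt Q-\sqrt{Q^*}\|_2\le2\sqrt C\le\sqrt J$, so $\|\varphi\sqrt Q\|_2\le4\sqrt J$. The same holds for $R$. By~\eqref{eq:gap} and the Cauchy--Schwarz inequality, $\xi\le8\sqrt J\,\|\sqrt Q-\sqrt R\|_2$. Thus $F_{ij}(a,C)\ge\xi^2/(64J)$.

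Now let $s=\xi/C$. By convexity, $(1-s)Q^*+sP_i\in\calB_i(a)$ and $(1-s)Q^*+sP_j\in\calB_j(a)$. So~\eqref{eq:standard} gives $F_{ij}(a,a)\le4s^2J$. The ratio is at least $C^2/(256J^2)\ge1/(256\cdot36^2)>2^{-19}$.
\end{proof}

\section{Extension to Budgets Near the Breakdown Point}
\label{sec:break}

The sources in Theorem~\ref{thm:tv}(b) were built for the purpose. We now drop the balance assumption and find a loss that is present in typical instances. Define
\[
\rho_{\mathrm c}:=\lim_{\eta\to0^+}\rho([\Dc-\eta,\Dc)).
\]
The limit exists by monotonicity, and $\rho([0,\Dc))\le\rho_{\mathrm c}$.

Suppose that exactly one pair of hypotheses satisfies $\Delta_{ij}=\Dc$, and label it $\{1,2\}$. For TV distortion, set $w:=1/2$. For KL distortion, let $w$ be the capacity-achieving weight of $P_1$ from Section~\ref{sec:kl}, with the labels chosen so that $w\le1/2$.

\begin{theorem}\label{thm:break}
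Let $d$ be the TV or KL distortion. If exactly one pair of hypotheses attains $\Dc$, then
\[
\rho_{\mathrm c}=\begin{cases}4w(1-w),&M=2,\\ w^2,&M\ge3.\end{cases}
\]
In particular, $\rho([0,\Dc))\le1/4$ for every such instance with $M\ge3$.
\end{theorem}

For TV distortion, the two values are $1$ and $1/4$. For KL distortion, we can use a theorem of Majani and Rumsey~\cite{MR}: the capacity-achieving input of a binary-input channel with positive capacity gives each letter probability at least $1/e$. Thus $\rho_{\mathrm c}\ge4(e-1)/e^2\approx0.930$ for $M=2$, and $e^{-2}\le\rho_{\mathrm c}\le1/4$ for $M\ge3$.

The proof rests on the following expansion, which is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
In the setting of Theorem~\ref{thm:break}, there is a $\kappa>0$ such that, for $\xi,\xi'>0$ with $\xi+\xi'\to0$,
\begin{align*}
F_{12}(\Dc-\xi,\Dc-\xi')&=(\kappa+o(1))\,(w\xi+(1-w)\xi')^2,\\
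F_{21}(\Dc-\xi,\Dc-\xi')&=(\kappa+o(1))\,((1-w)\xi+w\xi')^2 .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
Let $a,b\in[\Dc-\eta,\Dc)$ and $\zeta:=(\Dc-b)/(\Dc-a)$. For $\{i,j\}\ne\{1,2\}$ we have $F_{ij}(\Dc,\Dc)>0$. Monotonicity and convexity give
\[
F_{ij}(\Dc,\Dc)\le F_{ij}(a,b)\le F_{ij}(\Dc,\Dc)+\frac{\eta}{\Dc}D(P_i\|P_j).
\]
Hence, for small $\eta$, we have $F_1(a,b)=F_{12}(a,b)$ and $F_2(a,b)=F_{21}(a,b)$. For $i\ge3$, we have $F_i(a,b)/F_i(a,a)=1+O(\eta)$. Put
\[
G_2(\zeta):=\min\{(w+(1-w)\zeta)^2,\ (1-w+w\zeta)^2\},\qquad G_3(\zeta):=\min\{G_2(\zeta),1\}.
\]
By Lemma~\ref{lem:local}, $G(a,b)=(1+o(1))\,G_{\min\{M,3\}}(\zeta)$ uniformly as $\eta\to0^+$.

The values of $\zeta$ around a cycle have product one. Conversely, any finite list of positive numbers with product one comes from a cycle in $[\Dc-\eta,\Dc)$. By~\eqref{eq:rho}, $\rho_{\mathrm c}$ is the infimum of the geometric mean of $G_{\min\{M,3\}}$ over such lists.

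For $M=2$, the AM--GM inequality gives $G_2(\zeta)\ge4w(1-w)\zeta$. Equality holds at $\zeta=w/(1-w)$ and at its reciprocal. The infimum is therefore $4w(1-w)$.

For $M\ge3$, we have $G_3\ge w^2$. Take $m-1$ copies of $\zeta$, followed by $\zeta^{1-m}$. Since $G_3\le1$, the geometric mean is at most $(w+(1-w)\zeta)^{2(m-1)/m}$. This tends to $w^2$ as $\zeta\to0$ and $m\to\infty$.
\end{proof}

\section{Examples with Bernoulli Distributions}
\label{sec:examples}

\subsection{Two Symmetric Sources}

Let $P_1=\mathrm{Bern}(p)$ and $P_2=\mathrm{Bern}(1-p)$ with $0<p<1/2$, under TV distortion. At budget $\Delta<\Dc$, the largest parameter in $\calB_1(\Delta)$ is $q=p+\Delta/2<1/2$. Wald's test stops when the numbers of zeros and ones differ by $L$, and decides by majority. It does not involve $\Delta$. The gambler's ruin formulas give $\alpha_\Delta\le(q/(1-q))^L$ and $t_{i,\Delta}\le L/(1-2q)$. The test thus achieves the exponents
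\[
(1-2q)\log\frac{1-q}{q}=F_i(\Delta,\Delta).
\]
Hence $\rho([0,\Dc))=1$, although the value of the game varies by an unbounded factor.

\subsection{Adding a Third Source}

Take $p=0.4$ above and add $P_3=\mathrm{Bern}(0.85)$. The breakdown point is still $\Dc=0.2$, and only the pair $\{1,2\}$ attains it. By Theorem~\ref{thm:break}, the competitive ratio on $[0,\Dc)$ falls from $1$ to at most $1/4$.

\subsection{The Extreme Case under KL Distortion}

Let $P_1=\mathrm{Bern}(p)$ and $P_2=\mathrm{Bern}(p^2)$ with $p\to0$. For fixed $s\in(0,1)$ and $Q=sP_1+(1-s)P_2$,
\[
D(P_1\|Q)-D(P_2\|Q)=p\,(\log(1/s)-1)+o(p).
\]
The right side changes sign at $s=1/e$, so $w\to1/e$. For $M\ge3$, add distinct fixed Bernoulli sources with parameters in $(0,1)$. For small $p$, only the pair $\{1,2\}$ attains $\Dc$. The lower bounds $4(e-1)/e^2$ and $e^{-2}$ on $\rho_{\mathrm c}$ therefore cannot be improved.

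\section{Conclusion}
\label{sec:con}

The equilibrium of~\cite{PLT} cannot in general be attained without knowing the adversary's budget. The exact loss is determined by cycles of budgets, and a sequential Hoeffding test with budget-dependent thresholds attains it. For balanced sources, the worst-case loss is polynomial in the alphabet size under TV distortion and bounded under KL distortion.

Two questions remain. First, the bounds in Theorem~\ref{thm:tv} agree in their dependence on $K$ but differ by a polynomial in $M$. Second, our values for $M\ge3$ concern the payoff of~\cite{PLT}, in which all hypotheses share one error level, and tests that serve all weights at once. For a single known weight vector, Theorem~\ref{thm:region} still describes the achievable exponents, but we have found the worst-case order of the loss only for $M=2$.

\appendices

\section{Proof of Lemma~\ref{lem:tv}}
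\label{app:tv}

For $u\in\calU_{ij}(r)$, we have $\|v-u\|_1=a+b$. Set
\begin{equation}\label{eq:pair}
Q:=P_i-\frac{a}{a+b}(v-u),\qquad R:=P_j+\frac{b}{a+b}(v-u),
\end{equation}
with $Q=P_i$ and $R=P_j$ if $a=b=0$. These are distributions that lie entrywise between $P_i$ and $P_j$. They satisfy $Q\in\calB_i(a)$, $R\in\calB_j(b)$ and $Q-R=u$. By~\eqref{eq:standard}, $D(Q\|R)\le2K\|u\|_2^2$, which proves the upper bound.

For the lower bound, take any $Q\in\calB_i(a)$ and $R\in\calB_j(b)$. Let $Q'(x)$ and $R'(x)$ be the points nearest to $Q(x)$ and $R(x)$ in the interval between $P_i(x)$ and $P_j(x)$. This clipping cannot increase the distance between the square roots, and all clipped entries are at most $2/K$. Hence
\[
D(Q\|R)\ge\|\sqrt{Q'}-\sqrt{R'}\|_2^2\ge\tfrac K8\|Q'-R'\|_2^2 .
\]
Let $\calX_+:=\{v>0\}$ and $\calX_-:=\{v<0\}$. On $\calX_+$, we have $P_i-Q'\le(P_i-Q)_+$ and $R'-P_j\le(R-P_j)_+$. These two positive parts have total mass at most $a/2$ and $b/2$. Therefore
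\[
\sum_{x\in\calX_+}(Q'(x)-R'(x))\ge\frac{c_{ij}-a-b}{2}=\frac r2 .
\]
In the same way, the sum of $R'-Q'$ over $\calX_-$ is at least $r/2$. Keep the positive entries of $Q'-R'$ on $\calX_+$ and its negative entries on $\calX_-$, and scale each group down to $\ell_1$ mass $r/2$. Since $|Q'-R'|\le|v|$, the result is a vector $u\in\calU_{ij}(r)$ with $\|u\|_2\le\|Q'-R'\|_2$. This proves the lower bound.\hfill$\square$

\section{Proof of Lemma~\ref{lem:local}}
\label{app:local}

Write $D(Q\|R)=\sum\psi(Q,R)$, where $\psi(p,q):=p\log(p/q)-p+q\ge0$. By Taylor's theorem, $\psi(p,q)=(1+o(1))(p-q)^2/(2q_0)$ as $p,q\to q_0>0$. So, if $Q$ and $R$ tend to a fully supported $Q^*$, then
\begin{equation}\label{eq:quad}
D(Q\|R)=\Big(\frac12+o(1)\Big)\sum\frac{(Q-R)^2}{Q^*}.
\end{equation}
For each distortion we prove the expansion of $F_{12}$. The expansion of $F_{21}$ follows by exchanging the labels, which replaces $w$ by $1-w$ and leaves $\kappa$ unchanged.

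\emph{KL distortion.} Use the notation of Section~\ref{sec:kl} with $(i,j)=(1,2)$, so that $C=\Dc$. Let $\beta:=\xi/(1-w)+\xi'/w$ and $Q_s:=Q^*+s(P_1-P_2)$. Then
\[
D(P_1\|Q_s)=C-(1-w)Js+O(s^2),\qquad D(P_2\|Q_{-s})=C-wJs+O(s^2).
\]
We can therefore choose $s=(1+o(1))\xi/((1-w)J)$ and $s'=(1+o(1))\xi'/(wJ)$ such that $Q_s\in\calB_1(C-\xi)$ and $Q_{-s'}\in\calB_2(C-\xi')$. By~\eqref{eq:quad},
\[
F_{12}(C-\xi,C-\xi')\le\Big(\frac12+o(1)\Big)(s+s')^2J=(1+o(1))\frac{\beta^2}{2J}.
\]
In particular, the divergence of a minimizing pair $(Q,R)$ tends to zero. Both $Q$ and $R$ then tend to $Q^*$, the only common point of the compact sets $\calB_1(C)$ and $\calB_2(C)$. By~\eqref{eq:gap} and the Cauchy--Schwarz inequality, $\sum(Q-R)^2/Q^*\ge\beta^2/J$. So~\eqref{eq:quad} gives the matching lower bound. The lemma holds with $\kappa=1/(2Jw^2(1-w)^2)$.

\emph{TV distortion.} Let $Q^*:=(P_1+P_2)/2$, let $\calX_+$ and $\calX_-$ be the sets where $P_1>P_2$ and $P_1<P_2$, and put $q_\pm:=Q^*(\calX_\pm)$. Let $r:=\xi+\xi'$. For small $r$, the vector equal to $\pm rQ^*/(2q_\pm)$ on $\calX_\pm$ and to zero elsewhere lies in $\calU_{12}(r)$. The construction~\eqref{eq:pair} does not need balance, and it gives a feasible pair that tends to $(Q^*,Q^*)$. By~\eqref{eq:quad},
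\begin{equation}\label{eq:tvlocal}
F_{12}(\Dc-\xi,\Dc-\xi')\le(1+o(1))\frac{r^2}{8}\Big(\frac1{q_+}+\frac1{q_-}\Big).
\end{equation}
Conversely, $P_1(\calX_\pm)=q_\pm\pm\Dc/2$ and $P_2(\calX_\pm)=q_\pm\mp\Dc/2$. Every feasible pair therefore satisfies
\[
Q(\calX_+)\ge q_++\tfrac\xi2,\quad R(\calX_+)\le q_+-\tfrac{\xi'}2,\quad
Q(\calX_-)\le q_--\tfrac\xi2,\quad R(\calX_-)\ge q_-+\tfrac{\xi'}2 .
\]
The function $\psi$ increases as its arguments move apart. By the log sum inequality,
\[
D(Q\|R)\ge\psi\big(q_++\tfrac\xi2,\,q_+-\tfrac{\xi'}2\big)+\psi\big(q_--\tfrac\xi2,\,q_-+\tfrac{\xi'}2\big),
\]
which matches~\eqref{eq:tvlocal}. The lemma holds with $w=1/2$ and $\kappa=(1/q_++1/q_-)/2$.\hfill$\square$

\end{document}
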